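# Group Privacy for DP-SGD Follows the Copositive Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The group privacy of DP-SGD is known exactly for the worst group, in which all gradients coincide. We ask when one group is more private than another. Let $G$ and $H$ be the Gram matrices of their clipped gradients. We prove that the first group is at least as private as the second, for every number of copies of each member, if and only if $H-G$ is copositive. The criterion is the same for every sampling rate, noise multiplier and number of steps, and it survives adaptive training. The known worst-case bound follows from it by the triangle inequality. It also gives tight bounds for groups with bounded inner products, and a reduction from a large group to a composition of small ones. For $k$ random feature vectors in dimension $m\le k$, this reduction lowers the effective group size from $k$ to $k/\sqrt m$, up to logarithmic factors in the size and the noise.

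## 1 Introduction

DP-SGD [1] is usually analyzed for one example at a time, but users, documents and poisoning attacks all involve many examples. Mahloujifar, Sablayrolles, Cormode and Jha [11] showed that, for groups of size $k$, one step is tightly dominated by the pair $\mathcal N(0,\sigma^2)$, $\mathcal N(B(k,p),\sigma^2)$, where $B(k,p)$ is binomial. The same pair appears in [3, 7], and Schuchardt et al. [13] extend it to simultaneous insertions and removals. These bounds are attained by collinear gradients, so they give a group no credit for being diverse.

A remark in [11] suggests that diversity should help: for orthogonal gradients, $B(k,p)$ can be replaced by $\sqrt{B(k,p)}$. The dimension reduction of Choquette-Choo et al. [4] gives bounds of the same kind, by replacing a sampled sum, or each block of its coordinates, by its norm. But a norm forgets directions. When $kp$ is small, a batch rarely contains two members of the group, and $\sqrt{B(k,p)}$ is almost the same random variable as $B(k,p)$. This leads to our question: *which property of their gradients makes one group more private than another?*

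One might expect the answer to depend on the hyperparameters, since the experiments in [11] show that the sampling rate strongly affects group privacy. We show that it does not, once the members of a group may be repeated.

**Our contributions:** Our main result (Theorem 3.4) says that a group with gradients $v_1,\dots,v_k$ is dominated by a reference group $u_1,\dots,u_k$, for all multiplicities, exactly when
$$\Big\|\sum_i w_iv_i\Big\|\le\Big\|\sum_i w_iu_i\Big\|\qquad\text{for all }w_1,\dots,w_k\ge0 .$$
Thus a reference that gives valid values of $\epsilon$ for all multiplicities at one setting of the hyperparameters, even full batches, gives valid privacy curves at every setting. Comparing the sums of subgroups is not enough (Section 5), and deciding the exact condition is co-NP-complete. We derive two efficiently computable bounds from the theorem (Section 4). One of them is polynomially stronger than what the classical Gaussian comparisons give for the same reference (Proposition 5.2).

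## 2 Preliminaries

Let $v(\theta,x)$ be the clipped gradient of example $x$ at model $\theta$, with $\|v(\theta,x)\|\le1$. At each step $t\le T$, DP-SGD puts every example in the batch independently with probability $p\in(0,1]$. It releases the sum of the clipped gradients at $\theta_t$, plus $\mathcal N(0,\sigma^2I)$ noise. An arbitrary *update rule* chooses $\theta_1$ and computes each $\theta_t$ from the earlier releases. We write $M(D)$ for the law of all $T$ releases on dataset $D$.

**Definition 2.1 (Domination [11, 17])** *For distributions $X,Y$ with densities $\nu_X,\nu_Y$, let $\mathbf{TV}_a(X,Y)=\int|\nu_X-a\nu_Y|$. The pair $(X,Y)$ dominates $(X',Y')$ if $\mathbf{TV}_a(X,Y)\ge\mathbf{TV}_a(X',Y')$ for all $a>0$.*

Let $\delta_\epsilon(X,Y)$ be the supremum, over events $E$, of $X(E)-e^\epsilon Y(E)$ and $Y(E)-e^\epsilon X(E)$. Let $\epsilon_\delta=\inf\{\epsilon\ge0:\delta_\epsilon\le\delta\}$. We have
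$$\sup_E\big(X(E)-aY(E)\big)=\tfrac12\big(\mathbf{TV}_a(X,Y)+1-a\big),\qquad \mathbf{TV}_a(Y,X)=a\,\mathbf{TV}_{1/a}(X,Y),$$
so a dominating pair bounds both $\delta_\epsilon$ and $\epsilon_\delta$. The quantities $\mathbf{TV}_a$ and $\delta_\epsilon$ are jointly convex and do not increase under post-processing.

Fix a group $x_1,\dots,x_k$, and let $V(\theta)$ be the matrix with columns $v(\theta,x_i)$. For $n\in\mathbb Z_{\ge0}^k$, let $D_n$ be $D$ together with $n_i$ copies of each $x_i$. The group itself corresponds to $n=\mathbf 1$.

**Definition 2.2 (Reference pair)** *Let $U$ be a matrix with $k$ columns. Let $B(n,p)$ be the vector of independent binomials $B(n_i,p)$. Define*
$$\mathcal P_n(U)=\Big(\mathcal N(0,\sigma^2I)^{T},\ \mathcal N\big(U\,B(n,p),\sigma^2I\big)^{T}\Big).$$
*Here a random mean denotes a mixture, and the exponent denotes a $T$-fold product.*

This is exactly the pair produced by DP-SGD when $D=\emptyset$ and the group's gradients stay equal to the columns of $U$.

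**Definition 2.3 (Copositive order)** *For matrices $V,U$ with $k$ columns, write $V\preceq U$ if $\|Vw\|\le\|Uw\|$ for all $w\in\mathbb R^k_{\ge0}$. Equivalently, $\Delta=U^\top U-V^\top V$ is copositive, meaning that $w^\top\Delta w\ge0$ for all $w\ge0$.*

Two sufficient conditions for $\mathcal P_n(U)$ to dominate $\mathcal P_n(V)$ come from classical results.

* If $\Delta$ is positive semidefinite, then $\mathcal P_n(V)$ is a post-processing of $\mathcal P_n(U)$. This is the comparison of linear normal experiments by Hansen and Torgersen [9].
* If $\Delta$ is entrywise nonnegative, domination follows from Kahane's convexity inequality [10]. It says that a positive combination of mean-one jointly lognormal variables increases in convex order when the underlying Gaussian covariances increase entrywise. The likelihood ratio of $\mathcal P_n(V)$ is such a combination.

Chaining these comparisons covers the sums of a semidefinite and a nonnegative matrix. Such sums exhaust the copositive matrices only for $k\le4$ (see [5]). Our proofs use neither comparison.

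## 3 Comparing the privacy of two groups

We begin with a single Gaussian release. The proofs of the next three statements are in Appendix A.

**Lemma 3.1** *Let $V\preceq U$. Let $S,S'$ be finitely supported random vectors in $\mathbb R^k$ such that $s\le s'$ coordinatewise for every possible value $s$ of $S$ and $s'$ of $S'$. Then for all $a>0$,*
$$\mathbf{TV}_a\big(\mathcal N(VS,\sigma^2I),\mathcal N(VS',\sigma^2I)\big)\le\mathbf{TV}_a\big(\mathcal N(US,\sigma^2I),\mathcal N(US',\sigma^2I)\big).$$

The proof releases both observations and gradually moves the signal from $V$ to $U$. A smoothed version of $\mathbf{TV}_a$ then changes at a rate that is a positively weighted integral of $\|Ur\|^2-\|Vr\|^2$, where $r$ is the difference of the posterior means of $S'$ and $S$. This vector is nonnegative but usually fractional, which explains why all nonnegative weights matter. The interpolation is the one used for Kahane's inequality [10]. The derivative is a form of the identities between divergences and estimation found by Guo [8] and Verdú [15].

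The hypothesis on $S,S'$ concerns only their supports, so it survives conditioning on earlier outputs. This lets us handle adaptivity.

**Proposition 3.2** *Let $S=(S_1,\dots,S_T)$ and $S'=(S'_1,\dots,S'_T)$ be finitely supported in $(\mathbb R^k)^T$, with $s\le s'$ for all possible values. Consider the process*
$$y_t=V_t(y_1,\dots,y_{t-1})\,S_t+\sigma Z_t,$$
*where the $Z_t$ are fresh standard Gaussians, and the same process driven by $S'$. If $V_t(\cdot)\preceq U$ always holds, then the pair of their laws is dominated by the pair obtained with $V_t\equiv U$.*

Next we show that every violation of the copositive order can be detected, in three different ways.

**Proposition 3.3** *Suppose that $V\not\preceq U$, and fix $T\ge1$.*

1. *For all $p$, $\sigma$ and $\delta\in(0,1)$, there is an $n$ with $\epsilon_\delta(\mathcal P_n(V))>\epsilon_\delta(\mathcal P_n(U))$.*
2. *For all $p$, $\epsilon\ge0$ and $\delta\in(0,1)$, there are $n$ and $\sigma$ with $\delta_\epsilon(\mathcal P_n(V))>\delta>\delta_\epsilon(\mathcal P_n(U))$.*
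3. *If each member may have its own sampling rate, there are rates and a $\sigma$ for which $\mathcal P_{\mathbf 1}(U)$ does not dominate $\mathcal P_{\mathbf 1}(V)$.*

Together these give the characterization.

**Theorem 3.4 (Main result)** *Fix a loss, a group $x_1,\dots,x_k$ and a matrix $U$ with $k$ columns. The following are equivalent.*

* *(a) $U^\top U-V(\theta)^\top V(\theta)$ is copositive for every $\theta$.*
* *(b) For all $p,\sigma,T$, all update rules, all $D$ and all $n$, the pair $\mathcal P_n(U)$ dominates $(M(D),M(D_n))$.*
* *(c) For some single choice of $p,\sigma,T$ and $\delta\in(0,1)$, we have $\epsilon_\delta(M(D),M(D_n))\le\epsilon_\delta(\mathcal P_n(U))$ for all update rules, all $D$ and all $n$.*

We first record what the characterization says about noise.

**Corollary 3.5** *Fix matrices $V,U$, any $p,\sigma,T$, and $c>0$. The pair $\mathcal P_n(V)$ at noise $c\sigma$ is dominated by $\mathcal P_n(U)$ at noise $\sigma$ for every $n$ if and only if*
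$$c\ \ge\ \sup_{w\ge0}\frac{\|Vw\|}{\|Uw\|}\qquad(\text{with }0/0=0).$$

*Proof:* Multiplying the noise by $c$ is equivalent to dividing $V$ by $c$. Apply Proposition 3.2 and Proposition 3.3(1) to $V/c$. ∎

*Proof of Theorem 3.4:* Assume (a). By joint convexity we may fix the coins of the update rule and the sampling decisions for the examples in $D$. Subtract the contribution of $D$ from each release, and call the result $y_t$. The original releases and the models can be recovered step by step from the $y_t$, by the same map for both datasets. So it suffices to dominate the laws of $(y_t)$.

Under $D$ we have $y_t=\sigma Z_t$. Under $D_n$ we have $y_t=V(\theta_t)S'_t+\sigma Z_t$, where the $S'_t$ are independent copies of $B(n,p)$. Proposition 3.2 with $S=0$ gives (b).

Clearly (b) implies (c). Finally, suppose (a) fails at some $\theta$. Take $D=\emptyset$ and the update rule that stays at $\theta$. Then $(M(D),M(D_n))=\mathcal P_n(V(\theta))$. By Proposition 3.3(1), condition (c) fails for every choice of $p,\sigma,T,\delta$. ∎

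**Remark 1 (Scope of the converse)** *As in [11], the lower bounds concern the release of all steps, and they may choose the update rule. The converse uses either copies or per-member sampling rates. For $n=\mathbf 1$ and a common rate, (a) is sufficient but not necessary. For instance, permuting the columns of $U$ leaves $\mathcal P_{\mathbf 1}(U)$ unchanged.*

**Comparison with worst-case group privacy.** Take $U=(1,\dots,1)$, a single row. The triangle inequality gives $\|V(\theta)w\|\le\sum_iw_i$, so (a) holds, and (b) is the main bound of [11].

One can also build a reference by the dimension reduction of [4]. Split the coordinates into blocks, and let $U_{ji}$ bound the norm of the $j$th block of the $i$th gradient. By Cauchy–Schwarz, $\Delta$ is then entrywise nonnegative. So these references already fall under Kahane's condition.

## 4 Calculating the bound

The likelihood ratio of $\mathcal P_{\mathbf 1}(U)$ is in general a sum of $2^k$ terms per step. We give two families of references for which the computation is easy.

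For the first, partition the group into blocks $I_1,\dots,I_m$. A *transversal* picks one index $i_j$ from each block. Define
$$\lambda=\sup\Big\{\Big\|\sum_{j=1}^mc_j\,v(\theta,x_{i_j})\Big\|^2:\ \theta,\ \text{transversals }(i_j),\ c\ge0,\ \|c\|=1\Big\},$$
and assume $\lambda>0$.

**Theorem 4.1 (Block bound)** *The pair $(M(D),M(D_{\mathbf 1}))$ is dominated by the product, over all $T$ steps and all $m$ blocks, of the scalar pairs*
$$\mathcal N(0,\sigma^2/\lambda),\qquad\mathcal N\big(B(|I_j|,p),\sigma^2/\lambda\big).$$
*The same holds for every $D_n$, with $|I_j|$ replaced by $\sum_{i\in I_j}n_i$. No smaller constant than $\lambda$ is valid for all $n$ and all update rules.*

*Proof:* Let $U$ have columns $u_i=\sqrt\lambda\,e_j$ for $i\in I_j$. After rescaling, $\mathcal P_n(U)$ is the stated product.

Given $w\ge0$, put $c_j=\sum_{i\in I_j}w_i$. Draw $i_j\in I_j$ with probabilities $w_i/c_j$, or arbitrarily if $c_j=0$. Then $V(\theta)w=\mathbb E\sum_jc_j\,v(\theta,x_{i_j})$, so
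$$\|V(\theta)w\|\le\sqrt\lambda\,\|c\|=\|Uw\|.$$
With a smaller constant, this inequality fails for some $\theta$ and some $w$ supported on a transversal. Both claims now follow from Theorem 3.4. ∎

With one block we have $\lambda\le1$ and recover the worst-case bound. With singleton blocks, group privacy reduces to $kT$ steps of ordinary single-example accounting. For any partition, the numerical accountant for scalar Gaussian mixtures [4, 7] applies.

The second family covers groups with bounded inner products. It needs only the entrywise case of Theorem 3.4.

**Corollary 4.2 (Coherence bound)** *Let $\rho\in[0,1]$, and suppose $\langle v(\theta,x_i),v(\theta,x_j)\rangle\le\rho$ for all $\theta$ and $i\ne j$. Let $U_\rho$ have columns $\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_i$. Then $\mathcal P_{\mathbf 1}(U_\rho)$ dominates $(M(D),M(D_{\mathbf 1}))$. Some group satisfying the hypothesis attains this pair.*

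*Proof:* The matrix $U_\rho^\top U_\rho-V(\theta)^\top V(\theta)$ is entrywise nonnegative. A linear loss with gradient matrix $U_\rho$ gives equality. ∎

Write a one-step sample from $\mathcal N(0,\sigma^2I)$ as $\sigma(z_0,\dots,z_k)$. Its likelihood ratio for $U_\rho$ is
$$\sum_{j=0}^k\pi_j\exp\Big(\frac{j\sqrt\rho\,z_0}{\sigma}-\frac{\rho j^2}{2\sigma^2}\Big),\qquad\text{where}\quad\sum_j\pi_j\xi^j=\prod_{i=1}^k\Big(1-p+p\,\xi\,e^{\sqrt{1-\rho}\,z_i/\sigma-(1-\rho)/(2\sigma^2)}\Big).$$
Expanding the product takes $O(k^2)$ operations. So the Monte Carlo accountant of [11] handles this pair in time $O(k^2T)$ per sample.

Special structure is needed, because testing an arbitrary reference is hard.

**Proposition 4.3** *Fix $p,\sigma,T$. Given rational Gram matrices $V^\top V$ and $U^\top U$, it is co-NP-complete to decide whether $\mathcal P_n(U)$ dominates $\mathcal P_n(V)$ for all $n$.*

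*Proof:* By Corollary 3.5 this is a copositivity test, and copositivity is co-NP-complete [12]. Every instance arises in this way. Given a symmetric integer matrix $\Delta\ne0$, put $c=\sum_{i,j}|\Delta_{ij}|$ and take the Gram matrices $I/2$ and $(I+\Delta/c)/2$. ∎

## 5 Examples

We compare the bounds analytically, in the long-run regime of [2, 6]. The proofs of the two propositions in this section are in Appendix A.

**Proposition 5.1** *Fix $\sigma$ and a map $\Phi:\{0,1\}^k\to\mathbb R^d$ with $\Phi(0)=0$. Put $G_{ij}=\langle\Phi(e_i),\Phi(e_j)\rangle$. Let $T\to\infty$ with $Tp^2\to\tau\in(0,\infty)$. Then for all $a>0$,*
$$\mathbf{TV}_a\big(\mathcal N(0,\sigma^2I)^T,\ \mathcal N(\Phi(B(\mathbf 1,p)),\sigma^2I)^T\big)\to\mathbf{TV}_a\big(\mathcal N(0,1),\mathcal N(\mu,1)\big),$$
*where $\mu^2=\tau\sum_{i,j}(e^{G_{ij}/\sigma^2}-1)$.*

Accordingly, we define the *effective size* of such a pair by
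$$k_{\rm eff}^2=\frac{\sum_{i,j}(e^{G_{ij}/\sigma^2}-1)}{e^{1/\sigma^2}-1}.$$
A group of $k$ identical unit gradients has effective size $k$.

**Comparing with norm-based bounds:** Replacing each sampled sum by its norm corresponds to $\Phi(s)=\|Vs\|$. For unit gradients this always gives $k_{\rm eff}=k$. In particular, the $\sqrt{B(k,p)}$ bound gains nothing in this regime, whereas Corollary 4.2 with $\rho=0$ gives $k_{\rm eff}=\sqrt k$. For $k=100$ and $\sigma=1$, the values are as follows.

| Bound | Worst case | $\sqrt{B(k,p)}$ | $\rho=0.5$ | $\rho=0.1$ | $\rho=0$ |
|---|---|---|---|---|---|
| $k_{\rm eff}$ | 100 | 100 | 61.9 | 26.6 | 10 |

**Subgroup sums do not decide the order:** Consider the Gram matrices
$$G=\begin{pmatrix}1&1/2\\1/2&1/4\end{pmatrix},\qquad H=\begin{pmatrix}1&3/8\\3/8&1/2\end{pmatrix}.$$
We have $s^\top Gs\le s^\top Hs$ for all $s\in\{0,1\}^2$. So no subgroup of the first group has a longer sum than its counterpart in the second. However,
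$$\sum_{i,j}\big(e^{G_{ij}/\sigma^2}-e^{H_{ij}/\sigma^2}\big)=\big(e^{1/(4\sigma^2)}-e^{1/(8\sigma^2)}\big)^2>0 .$$
In the long run the first group is strictly less private, for every $\sigma$ and without any copies. Copositivity fails at $w=(1,1/2)$.

**Random features:** Call a model *linear* if its loss depends on the parameter matrix $\theta$ only through $\theta x$, where $x$ is the feature vector. This includes logistic regression and last-layer fine-tuning. Take $k=mb$ independent uniform features in $\{\pm1/\sqrt m\}^m$, split in advance into $m$ blocks of size $b$.

**Proposition 5.2** *There is an absolute constant $C\ge1$ such that the following hold with $\bar\lambda=C\ln(eb)$.*

1. *With probability at least $1-2e^{-m}$, we have $\lambda\le\bar\lambda$ for all linear models and all labels. For $\sigma^2\ge\bar\lambda$, the block bound then has $k_{\rm eff}^2\le(e-1)\bar\lambda\,k^2/m$.*
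2. *For $\sigma\ge1$, any $k$ fixed unit gradients in $\mathbb R^m$ have $k_{\rm eff}^2\ge k^2/(2(e-1)m\sigma^2)$.*
3. *Let $m=b^2$. Let $G$ be the Gram matrix of the features, and let $H_{ij}\in\{0,1\}$ indicate that $i$ and $j$ share a block. With probability at least $1-1/k$, if $\lambda'H-G$ is a sum of a semidefinite and a nonnegative matrix, then*
$$\lambda'\ge\frac{k^{1/3}}{1+2\sqrt{6\ln k}}.$$

At $\sigma^2=\bar\lambda$, the first two parts show that the block bound has the right effective size up to a factor $O(\log(eb))$. The third part separates our theorem from the classical comparisons. Copositivity certifies the block reference after increasing the noise variance by a factor $O(\log k)$. Any chain of the two comparisons in Section 2 needs a factor $k^{1/3-o(1)}$.

## 6 Applications and Implications

**Distinct labels:** Examples from different classes are suggested in [11] as a source of orthogonal gradients. For softmax regression with nonnegative features, the sharp constant is $\rho=1/2$.

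To see this, note that the clipped gradient of $(x,y)$ is a nonnegative multiple of $(q-e_y)x^\top$, where $q$ is the predicted distribution conditioned on the classes other than $y$. For $y\ne y'$, since $\|q\|,\|q'\|\le1$,
$$\langle q-e_y,\,q'-e_{y'}\rangle\le\|q\|\|q'\|\le\tfrac12\sqrt{(1+\|q\|^2)(1+\|q'\|^2)}=\tfrac12\|q-e_y\|\,\|q'-e_{y'}\|.$$
The cosine between two features lies in $[0,1]$, so Corollary 4.2 applies with $\rho=1/2$. If each user keeps at most $k$ examples, all with different labels, this is a worst-case user-level guarantee.

When there are more than $k$ classes, no better bound holds for all update rules. Give all members the same unit feature, and send the logit of an unused class to infinity. The Gram matrix of the clipped gradients then tends to $U_{1/2}^\top U_{1/2}$.

**Replacing one group by another:** Suppose $k_+$ examples are inserted and $k_-$ are removed. Let $V(\theta)$ list the inserted gradients, followed by the negatives of the removed ones. Let $B_+$ and $B_-$ be their sampling indicators. Proposition 3.2 applies with $S_t=(0,-B_-)$ and $S'_t=(B_+,0)$, so the same copositivity condition gives a dominating pair. The choice $U=(1,\dots,1)$ recovers the Gaussian bound of [13, Theorem 3.8] for sums of clipped gradients.

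**Other samplers:** Proposition 3.2 does not require independence across steps. Condition (a) is therefore sufficient for any sampler that treats the examples independently, such as assigning each example to one random batch per epoch. The dominating pair is obtained by running the same sampler on the reference group.

**Geometry along the trajectory:** Per-instance analyses [14] exploit the gradients that occur during training. Our bounds can do so too. Suppose (a) holds only on a set $\Theta$, and under each of the two datasets the models stay in $\Theta$ with probability at least $1-\beta$. Then
$$\delta_\epsilon(M(D),M(D_n))\le\delta_\epsilon(\mathcal P_n(U))+\beta.$$
Indeed, set the group's gradients to zero outside $\Theta$. The modified mechanism satisfies (a), and it agrees with the original on all runs that stay in $\Theta$.

## A Deferred proofs

### A.1 Proof of Lemma 3.1

Rescale so that $\sigma=1$. For $t\in[0,1]$, put $A_ts=(\sqrt{1-t}\,Vs,\ \sqrt t\,Us)$. All expectations below are over a standard Gaussian $z=(z_1,z_2)$ in the target space of $A_t$. Define
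$$\ell_s=\exp\big(\langle z,A_ts\rangle-\tfrac12\|A_ts\|^2\big),\qquad f=\sum_s\Pr[S=s]\,\ell_s,\qquad g=\sum_s\Pr[S'=s]\,\ell_s,\qquad L=\frac fg .$$
Then $f$ and $g$ are the densities of $\mathcal N(A_tS,I)$ and $\mathcal N(A_tS',I)$ relative to the standard Gaussian. Hence $\mathbb E|f-ag|$ equals the left side of the lemma at $t=0$ and the right side at $t=1$.

Let
$$r=\frac1g\sum_s\Pr[S'=s]\,\ell_s\,s-\frac1f\sum_s\Pr[S=s]\,\ell_s\,s .$$
This is a convex combination of differences $s'-s$ of possible values. So $r$ is bounded and $r\ge0$. Writing $\nabla_j$ for the gradient in $z_j$, we have
$$\nabla_1L=-\sqrt{1-t}\;L\,Vr,\qquad\nabla_2L=-\sqrt t\;L\,Ur.\tag{1}$$

Fix $\eta>0$. Let $\varphi(x)=\sqrt{(x-a)^2+\eta^2}$ and $F(t)=\mathbb E[g\,\varphi(L)]$. Since $0\le g\varphi(L)-|f-ag|\le\eta g$ and $\eta$ is arbitrary, it suffices to prove $F(0)\le F(1)$.

Put $\psi(x)=\varphi(x)-x\varphi'(x)$. Then $\psi=(\eta^2-a(x-a))/\varphi$ and $\varphi''=\eta^2/\varphi^3>0$. So $\varphi'$, $\psi$, $x\varphi''$ and $x^2\varphi''$ are bounded on $(0,\infty)$. The functions $f,g$ and their derivatives grow at most exponentially in $z$, locally uniformly in $t\in(0,1)$. For $f,g$ themselves the bound is uniform on $[0,1]$. Therefore $F$ is continuous on $[0,1]$, and on $(0,1)$ we may differentiate under the expectation and integrate by parts. First,
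$$F'(t)=\mathbb E\big[\varphi'(L)\,\partial_tf+\psi(L)\,\partial_tg\big].$$

Let $\mathcal L_j=\nabla_j\cdot\nabla_j-\langle z_j,\nabla_j\rangle$. Direct differentiation gives
$$\partial_t\ell_s=\frac{\mathcal L_1\ell_s}{2(1-t)}-\frac{\mathcal L_2\ell_s}{2t}.\tag{2}$$
By linearity, $f$ and $g$ satisfy the same equation.

Gaussian integration by parts reads $\mathbb E[h_1\mathcal L_jh_2]=-\mathbb E\langle\nabla_jh_1,\nabla_jh_2\rangle$. We also have $\psi'(x)=-x\varphi''(x)$ and $\nabla_jf-L\nabla_jg=g\nabla_jL$. Hence
$$\mathbb E\big[\varphi'(L)\mathcal L_jf+\psi(L)\mathcal L_jg\big]=-\mathbb E\big[\varphi''(L)\langle\nabla_jL,\nabla_jf-L\nabla_jg\rangle\big]=-\mathbb E\big[g\,\varphi''(L)\|\nabla_jL\|^2\big].\tag{3}$$
Combining (1), (2) and (3) gives
$$F'(t)=\tfrac12\,\mathbb E\Big[g\,L^2\varphi''(L)\,\big(\|Ur\|^2-\|Vr\|^2\big)\Big].$$
This is nonnegative, because $r\ge0$ and $V\preceq U$. ∎

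### A.2 Proof of Proposition 3.2

Let hybrid $j$ use $V_t$ in the steps $t\le j$ and $U$ in the later steps. It suffices to show that hybrid $j-1$ dominates hybrid $j$.

The first $j-1$ outputs, denoted $h$, have the same law in both hybrids. Let $\alpha(h)$ and $\alpha'(h)$ be their densities under $S$ and $S'$. Both are positive. Let $R_h$ have the conditional law of $(S_j,\dots,S_T)$ given $h$, and define $R'_h$ likewise. Conditioning does not enlarge supports, so every possible value of $R_h$ is coordinatewise at most every possible value of $R'_h$.

The weighted distance for either hybrid equals
$$\int\alpha(h)\;\mathbf{TV}_{a\alpha'(h)/\alpha(h)}\big(\mathcal N(A_hR_h,\sigma^2I),\ \mathcal N(A_hR'_h,\sigma^2I)\big)\,dh .$$
Here $A_h=\mathrm{diag}(V_j(h),U,\dots,U)$ for hybrid $j$, and $A_h=\mathrm{diag}(U,\dots,U)$ for hybrid $j-1$. The first matrix precedes the second in the copositive order. Apply Lemma 3.1 for each $h$ and integrate. ∎

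### A.3 Proof of Proposition 3.3

By continuity and scaling, there is a vector $w$ of positive integers with $\|Vw\|>\|Uw\|$. In parts 1 and 2, take $n=Nw$ with $N\to\infty$. After rescaling, $\mathcal P_n(V)$ is the pair $X=\mathcal N(0,I)$, $Y=\mathcal N(W,I)$. Here $W=(VB_1,\dots,VB_T)/\sigma$, and the $B_t$ are independent copies of $B(n,p)$.

*Part 1.* Write $\mathbb EW=Nu$, so that $\|u\|=p\sqrt T\,\|Vw\|/\sigma$ and $\mathbb E\|W-Nu\|^2=O(N)$. We claim that
$$\epsilon_\delta(\mathcal P_{Nw}(V))/N^2\to\|u\|^2/2.$$
Applying this claim to both $V$ and $U$ proves part 1.

For the upper bound, put $R=N\|u\|+N^{3/4}$. Choose $c>0$ with $\Pr[\mathcal N(0,1)>c]\le\delta/2$, and let $\epsilon=R^2/2+cR$. For a fixed shift $y$, the privacy loss between $\mathcal N(0,I)$ and $\mathcal N(y,I)$ has law $\mathcal N(\|y\|^2/2,\|y\|^2)$ in either direction. So that pair has $\delta_\epsilon\le\delta/2$ whenever $\|y\|\le R$. By convexity,
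$$\delta_\epsilon(X,Y)\le\delta/2+\Pr[\|W\|>R].$$
By Chebyshev's inequality this is at most $\delta$ for large $N$.

For the lower bound we may assume $u\ne0$. Put $R'=N\|u\|-N^{3/4}$ and $E=\{z:\langle z,u\rangle\ge R'\|u\|\}$. Then $Y(E)\to1$, while $X(E)\le e^{-R'^2/2}$ for large $N$. Any $\epsilon$ with $\delta_\epsilon\le\delta$ satisfies $e^\epsilon\ge(Y(E)-\delta)/X(E)$. Hence $\epsilon_\delta\ge R'^2/2-O(1)$, which proves the claim.

*Part 2.* The function $\mu\mapsto\delta_\epsilon(\mathcal N(0,1),\mathcal N(\mu,1))$ increases continuously and strictly from $0$ to $1$. Let it equal $\delta$ at $\mu^*$. Choose $\sigma_0$ with
$$p\sqrt T\,\|Uw\|/\sigma_0<\mu^*<p\sqrt T\,\|Vw\|/\sigma_0,$$
and set $\sigma=N\sigma_0$. Now $W$ converges in probability to a fixed vector of norm $p\sqrt T\|Vw\|/\sigma_0$. So $Y$ converges in total variation to the Gaussian with that mean. The same argument applies to $U$, and both strict inequalities hold for large $N$.

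*Part 3.* Rescale $w$ into $(0,1)^k$, and sample member $i$ at rate $w_i$. Let $S,\tilde S$ be independent copies of the sampling vector. Let $\Lambda$ be the likelihood ratio of the second distribution of $\mathcal P_{\mathbf 1}(V)$ to the first. Under the first, as $\sigma\to\infty$,
$$\mathbb E\Lambda^2=\big(\mathbb E\,e^{\langle VS,V\tilde S\rangle/\sigma^2}\big)^T=1+T\|Vw\|^2/\sigma^2+O(\sigma^{-4}).$$
For large $\sigma$ this exceeds the corresponding quantity for $U$. Domination would give the opposite inequality, since $\mathbb E\Lambda^2=2\int_0^\infty\mathbb E(\Lambda-a)_+\,da$. ∎

### A.4 Proof of Proposition 5.1

Expectations are under the centered Gaussian. Let $\ell_i$ be the likelihood ratio for the shift $\Phi(e_i)$, and let $h=\sum_i(\ell_i-1)$. Then $\mathbb Eh=0$ and $\tau\,\mathbb Eh^2=\mu^2$.

The one-step likelihood ratio is $1+\xi$ with $\xi=ph+p^2R_p$. Here $R_p$ has mean zero, and each of its moments is bounded uniformly in $p$. For small $p$ we also have $1+\xi\ge(1-p)^k\ge1/2$. Hence $\log(1+\xi)=\xi-\xi^2/2+O(|\xi|^3)$.

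Now sum over the $T$ independent steps. By the central limit theorem, $\sum_t\xi_t$ converges in law to $\mathcal N(0,\mu^2)$, since the remainder terms have total variance $O(Tp^4)$. The sum $\sum_t\xi_t^2$ has mean tending to $\mu^2$ and variance $O(Tp^4)$. Also $\mathbb E\sum_t|\xi_t|^3=O(Tp^3)\to0$. So the total likelihood ratio $\Lambda$ satisfies $\log\Lambda\Rightarrow\mathcal N(-\mu^2/2,\mu^2)$.

The claim follows because $\mathbf{TV}_a=2\,\mathbb E(1-a\Lambda)_++a-1$, and the integrand is bounded and continuous. ∎

### A.5 Proof of Proposition 5.2

*Part 1.* We use the following bound [16, Theorem 4.4.5]. For an absolute constant $C_0$, an $m\times m$ matrix of independent uniform signs has operator norm at most $C_0(2\sqrt m+t)$ with probability at least $1-2e^{-t^2}$.

Take $t^2=m\ln(eb)$ and a union bound over the $b^m$ transversals. With probability at least $1-2e^{-m}$, the feature matrix of every transversal has squared operator norm at most $9C_0^2\ln(eb)$. Set $C=\max(1,9C_0^2)$.

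In a linear model, the clipped gradient of a unit feature $x_i$ is $a_ix_i^\top$ for some vector $a_i$ with $\|a_i\|\le1$. Summing over its rows $l$,
$$\Big\|\sum_jc_j\,a_{i_j}x_{i_j}^\top\Big\|_F^2=\sum_l\Big\|\sum_jc_j\,a_{i_j,l}\,x_{i_j}\Big\|^2\le\bar\lambda\sum_jc_j^2\|a_{i_j}\|^2\le\bar\lambda\|c\|^2 .$$
So $\lambda\le\bar\lambda$. The Gram matrix of the block reference has $mb^2=k^2/m$ entries equal to $\lambda$, and the rest are zero. The bound on $k_{\rm eff}$ follows from $x\le e^x-1\le(e-1)x$ on $[0,1]$.

*Part 2.* The Gram matrix $G$ has trace $k$ and rank at most $m$, so $\|G\|_F^2\ge k^2/m$. For every $l\ge1$ we have $\sum_{i,j}G_{ij}^l=\|\sum_iv_i^{\otimes l}\|^2\ge0$. Keeping only the quadratic term of the exponential series gives
$$\sum_{i,j}(e^{G_{ij}/\sigma^2}-1)\ge\frac{k^2}{2m\sigma^4}.$$
Now divide by $e^{1/\sigma^2}-1\le(e-1)/\sigma^2$.

*Part 3.* Let $\rho=\sqrt{6\ln k}/b$. By Hoeffding's inequality, $\Pr[|G_{ij}|>\rho]\le2k^{-3}$ for $i\ne j$. So with probability at least $1-1/k$, all off-diagonal entries of $G$ lie in $[-\rho,\rho]$.

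On this event, $Q=G+\rho\mathbf 1\mathbf 1^\top$ is both semidefinite and entrywise nonnegative. The assumed decomposition of $\lambda'H-G$ therefore implies $\lambda'\langle H,Q\rangle\ge\langle G,Q\rangle$. Finally,
$$\langle G,Q\rangle\ge\|G\|_F^2\ge k^2/m=kb,\qquad 0<\langle H,Q\rangle\le k(1+2\rho b).$$
Since $b=k^{1/3}$ and $\rho b=\sqrt{6\ln k}$, the bound on $\lambda'$ follows. ∎
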